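\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title[Feedback Gains and Commutative Decomposition]{How Many Feedback Gains Make a Linear Time-varying System Decomposable into a Commutative Pair?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34A30, 13N10, 14H70, 93B52}
\keywords{Cascade connection, commuting differential operators, constant feedback, Stein's theorem, sums of roots of unity}

\begin{abstract}
A system is called decomposable if it is a cascade of two commuting subsystems of positive order. We ask for how many constant feedback gains $\lambda$ the closed loop $L+\lambda$ is decomposable. Here $L$ is a scalar differential system of order $n\ge2$ with smooth coefficients and nowhere vanishing leading coefficient. For complex gains and subsystems the answer is complete. Either $L$ is a polynomial of degree at least two in another system, and every gain works, or at most $N(n)$ gains work. The number $N(n)$ is given explicitly by sums of roots of unity, is asymptotic to $2^{n-3}$, and is attained in every order. Its values for $n=2,3,\dots$ are $0,0,0,1,2,7,15,35,\dots$. When the system, the gains and the subsystems are all real, the largest finite number of gains is still $N(n)$ for $n\le7$, and it lies between $7\cdot2^{n-7}$ and $N(n)$ for $n\ge8$.
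\end{abstract}

\maketitle

\section{Introduction}

Cascade and feedback are the two basic ways of building a system from simpler ones. If the two stages of a cascade commute, the designer may place them in either order, and may choose the order that suffers less from noise at the junction. Time-varying systems seldom split into commuting stages. It is therefore natural to ask whether a system that does not split can be made to split by closing a constant feedback loop around it.

Commutativity of time-varying systems entered the engineering literature with Marshall \cite{Mar}. Koksal \cite{K2} found the conditions for decomposing a second-order system into a commutative pair. Koksal and Yakar \cite{KY} treated order three, and Ibrahim and Koksal \cite{IK1,IK2} treated order four. Koksal \cite{Kfb} also determined which feedback versions of a system commute with that system.

Our starting point is a feature of the solution in \cite{KY}. In operator notation, the second-order stage found there is $e_2A^2+e_1A+e_0$, where $A$ is the first-order stage and the $e_i$ are constants. The whole system $L$ is thus a cubic polynomial in $A$. A cubic can be factored again after any constant is added to it. So in order three, either every closed loop $L+\lambda$ is decomposable or none is. Does this persist in higher orders? If it does not, how many exceptional gains can a system have?

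We answer both questions for smooth systems with nowhere vanishing leading coefficient. With complex gains and subsystems, infinitely many gains work only if $L$ is a polynomial of degree at least two in another system. Otherwise the largest possible number of gains is
\begin{equation}\label{N}
N(n)=2^{n-3}-\frac1{2n}\sum_S\nu(S),\qquad
\nu(S)=\min\Big\{j\ge1:\sum_{\zeta\in S}\zeta^j\ne0\Big\},
\end{equation}
where $S$ runs over the nonempty proper subsets of the $n$th roots of unity. The all-or-nothing behaviour therefore holds up to order four and fails in every higher order. Exponentially many exceptional gains also occur when everything is required to be real.

The algebra of operators commuting with $L$ has been studied since Schur \cite{Sch} and Burchnall and Chaundy \cite{BC}; see \cite{CG} for smooth coefficients. Rueda and Zurro \cite{RZ} factor $L-\lambda$ over its spectral curve, but their factors are not required to commute. The model for our statement is Stein's theorem \cite{St}: a non-composite polynomial of degree $d$ in two complex variables has fewer than $d$ reducible translates. For differential operators the sharp bound turns out to be exponential rather than linear.

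Two ideas come from the study of sums over the roots of a polynomial. The first is a theorem of Pakovich and Muzychuk \cite{PM} on permutation groups containing a full cycle; compare \cite{ABM}. The second is to count zeros by B\'ezout's theorem while controlling the points at infinity through roots of unity, as in \cite{BMNP}, which continues \cite{GM}. To our knowledge, the gains studied here have not been counted before.

Section 2 contains the preliminaries. Section 3 analyses systems with infinitely many gains, and Section 4 counts the gains of all other systems. The three main theorems are stated and proved in Section 5. Examples follow in Section 6 and conclusions in Section 7.

\section{Mathematical Preliminaries}

Write $D=d/dt$. A \emph{system} of order $n$ on an open interval $I$ is described by
\begin{equation}
Ly=x,\qquad L=c_n(t)D^n+\dots+c_1(t)D+c_0(t),
\end{equation}
where $c_i\in C^\infty(I,\CC)$ and $c_n$ has no zeros. Systems are initially relaxed; nonzero initial states are discussed in a remark in Section 5. Replacing the input $x$ by $x-\lambda y$ gives the closed loop $L+\lambda$. Throughout, $L$ has order $n\ge2$.

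A \emph{decomposition of type $k$}, for $1\le k\le n/2$, is an identity
\begin{equation}\label{dec}
L+\lambda=AB=BA,
\end{equation}
where $A$ and $B$ are systems of orders $k$ and $l=n-k$. We do not distinguish decompositions that differ by interchanging the factors or by a rescaling $(\alpha A,\alpha^{-1}B)$. Let $\Lambda_k(L)$ be the set of $\lambda\in\CC$ for which \eqref{dec} has a solution, and let $\Lambda(L)=\bigcup_k\Lambda_k(L)$. We call $L$ \emph{composite} if $L=p(M)$ for a system $M$ and a polynomial $p\in\CC[z]$ of degree at least two.

Let $R$ be the algebra of smooth differential operators on $I$ that commute with $L$. The following lemma is Schur's.

\begin{lemma}\label{schur}
The algebra $R$ embeds in $\CC((w))$ so that $L=w^{-n}$ and the order of an operator is the order of its pole. Every nonzero element of $R$ is a system.
\end{lemma}

\begin{proof}
A smooth $n$th root of $c_n$ determines a formal pseudodifferential operator $Q$ with $Q^n=L$. Suppose that a formal operator $P$ commutes with $L$ and has leading term $a_jD^j$. The top coefficient of $[L,P]$ gives $nc_na_j'=jc_n'a_j$. Hence $a_j$ is a constant multiple of the leading coefficient of $Q^j$, and has no zeros. Subtracting that multiple of $Q^j$ and repeating expands $P$ in powers of $w=Q^{-1}$ with constant coefficients.
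\end{proof}

Thus $R$ is a commutative domain with $R\cap\CC[[w]]=\CC$, and $R$ is also the centralizer of each of its nonconstant elements. The factors in \eqref{dec} commute with $L$. So \emph{decompositions are exactly the factorizations of $L+\lambda$ in $R$ into two nonconstant elements}.

Let $\Gamma$ be the semigroup of orders occurring in $R$, and let $R_j$ be the space of elements of order at most $j$. Then
\begin{equation}\label{dim}
\dim R_j=\#(\Gamma\cap[0,j]).
\end{equation}
If $1\in\Gamma$, then $R=\CC[M]$ with $M$ of order one, and $L$ is composite.

Put $\rho=\gcd\Gamma$, $m=n/\rho$ and $v=w^\rho$. The semigroup $\Gamma$ meets $m$ residue classes modulo $n$. For each class choose $E_i\in R$ of least order $d_i$ in that class. Subtraction of leading terms shows that the $E_i$ form a basis of $R$ over $\CC[L]$. Those with $d_i<n$ form a basis of $R_{n-1}$ over $\CC$.

The $E_i$ are independent over $\CC((w^n))$, since their orders are distinct modulo $n$. Their span is therefore a field of degree $m$ inside the cyclic extension $\CC((w))/\CC((w^n))$. That field is $\CC((v))$. Hence $R\subset\CC((v))$, $L=v^{-m}$, and the $E_i$ form a basis of $\CC((v))$ over $\CC((v^m))$.

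Let $K$ be the fraction field of $R$; it has degree $m$ over $\CC(L)$. Let $F$ be the algebraic closure of $\CC(\kappa)$, $\kappa=v^{-m}$, in the field of Puiseux series in $v$. Write $\mu_m$ for the group of $m$th roots of unity. The maps
\begin{equation}
\sigma_\zeta:K\to F,\qquad g(v)\mapsto g(\zeta v),\qquad\zeta\in\mu_m,
\end{equation}
are distinct, so they are all the embeddings that send $L$ to $\kappa$. The group $\operatorname{Gal}(F/\CC(\kappa))$ permutes them, and induces a permutation group $G$ on $\mu_m$. The substitution $v\mapsto e^{2\pi i/m}v$ shows that $G$ contains the $m$-cycle $\zeta\mapsto e^{2\pi i/m}\zeta$. We also note that
\begin{equation}\label{van}
g\in K\text{ integral over }\CC[L],\quad g=O(v)\quad\Longrightarrow\quad g=0.
\end{equation}
Indeed, the norm of such a $g$ is a polynomial in $\kappa$ that is $O(v)$.

We shall use the following result. For $e\mid m$, let $V_e\subset\QQ^m$ be the space of $e$-periodic vectors.

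\begin{lemma}[Pakovich and Muzychuk {\cite[Lemma 3.1, Theorem 3.1]{PM}}]\label{pm}
Let $G\le S_m$ contain the cycle $(1\,2\dots m)$. Let $\mathcal D$ be the set of divisors $e$ of $m$ for which $G$ permutes the residue classes modulo $e$. For $e\in\mathcal D$, let $U_e$ be the subspace of $V_e$ orthogonal to all $V_{e'}$ with $e'\in\mathcal D$ a proper divisor of $e$. Then every $G$-invariant subspace of $\QQ^m$ is a direct sum of some of the $U_e$.
\end{lemma}

\section{Requirements for Infinitely Many Gains}

In this section we assume that $\Lambda(L)$ is infinite, and deduce that $L$ is composite.

Some $\Lambda_k(L)$ is infinite. Equation \eqref{dec} is a system of polynomial equations in $\lambda$ and the coordinates of $A\in R_k$ and $B\in R_l$. Its solution set dominates the $\lambda$-line, so it has a point over $F$ with $\lambda=-\kappa$. That is,
\begin{equation}\label{gen}
L-\kappa=ab,\qquad a\in R_k\otimes_\CC F,\quad b\in R_l\otimes_\CC F.
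\end{equation}
The orders of $a$ and $b$ are exactly $k$ and $l$. Rescale so that the coefficient of $w^{-k}$ in $a$ is $1$. Extend $d/d\kappa$ to $F$, let it act on the second tensor factor, and denote it by a dot. Then
\begin{equation}\label{diff}
-1=\dot ab+a\dot b.
\end{equation}
Put $\varepsilon=-\dot ab$. Since $\dot a$ has order less than $k$, we have $\varepsilon\in R_{n-1}\otimes F$. By \eqref{diff},
\[
\varepsilon(1-\varepsilon)=\varepsilon a\dot b=-\dot a\dot b\,(L-\kappa).
\]
Moreover $\varepsilon\ne0,1$, because neither $a$ nor $b$ is a unit.

Extend the $\sigma_\zeta$ linearly over $F$. Together they give a surjective ring homomorphism $\sigma:R\otimes F\to F^m$ whose kernel is generated by $L-\kappa$. By comparison of orders, $\sigma$ is injective on $R_{n-1}\otimes F$. Therefore $\sigma(\varepsilon)$ is a nonconstant vector of zeros and ones. Put
\begin{equation}
V=\sigma(R_{n-1}\otimes F),\qquad W=V\cap\QQ^m.
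\end{equation}
For $\gamma\in\operatorname{Gal}(F/\CC(\kappa))$ and $g\in R\otimes F$ we have $\gamma(\sigma_\zeta g)=\sigma_{\gamma\zeta}((1\otimes\gamma)g)$. So $W$ is $G$-invariant. It contains a nonconstant vector, and Lemma \ref{pm} gives $U_e\subset W$ for some $e\in\mathcal D$ with $e>1$.

Let $d=m/e$. The residue classes modulo $e$ correspond to the cosets of $\mu_d$ in $\mu_m$, so $\mu_d$ is a block of $G$. The vector $(\zeta^{-d})_{\zeta\in\mu_m}$ is $e$-periodic, and is orthogonal to $V_{e'}$ for every proper divisor $e'$ of $e$. It therefore lies in $U_e\otimes\CC\subset V$. Multiplying it by $v^{-d}\in F$, we obtain
\begin{equation}\label{lin}
(\zeta v)^{-d}=\sum_{d_i<n}h_i\,E_i(\zeta v)\quad\text{for all }\zeta\in\mu_m,\qquad h_i\in F.
\end{equation}

On the other hand, $v^{-d}$ has an expansion in all the $E_i$ with coefficients in $\CC((v^m))$. That expansion remains valid under $v\mapsto\zeta v$. The matrix $(E_i(\zeta v))_{i,\zeta}$ is invertible, so the two expansions agree. Hence $h_i\in\CC((w^n))$.

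Take $\zeta=1$ in \eqref{lin}. The nonzero terms on the right have orders in $w$ that are distinct modulo $n$. So each has a pole of order at most $\rho d<n$, and no $h_i$ has a pole. Replacing $h_i$ by its constant term changes $h_iE_i$ by $O(w^{n-d_i})$. We have thus found an operator
\begin{equation}
M\in R,\qquad M=v^{-d}+O(v).
\end{equation}

Consider $M_0=\frac1d\sum_{\zeta\in\mu_d}M(\zeta v)$. An automorphism that fixes $\sigma_1$ preserves the block $\mu_d$, and so fixes $M_0$. Hence $M_0\in K$. It is integral over $\CC[L]$, and $M-M_0=O(v)$. By \eqref{van}, $M=M_0\in\CC((v^d))$.

Since $L=(v^{-d})^e$, we can now cancel the terms $v^{-de},\dots,v^{-d},1$ one after another. This yields a polynomial $p$ of degree $e$ with $L-p(M)=O(v)$. By \eqref{van} again,
\begin{equation}\label{comp}
L=p(M),\qquad\deg p=e\ge2.
\end{equation}

\section{Explicit Counting of the Gains}

For a nonempty proper subset $S\subset\mu_n$, put $P_j(S)=\sum_{\zeta\in S}\zeta^j$. The Vandermonde determinant gives $\nu(S)\le|S|$. Since $P_j(\mu_n)=0$ for $0<j<n$, complementary sets have the same $\nu$. Let $\delta_k=1$ for $k<n/2$ and $\delta_k=2$ for $k=n/2$, and define
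\begin{equation}\label{Nk}
N_k(n)=\frac1{\delta_k}\bigg[\binom{n-2}{k-1}-\frac1n\sum_{|S|=k}\nu(S)\bigg].
\end{equation}
Then $N_1(n)=0$, and $\sum_{k\le n/2}N_k(n)$ is the number $N(n)$ in \eqref{N}.

Since $R$ is a domain, multiplication defines a morphism
\begin{equation}
\psi_k:\PP(R_k)\times\PP(R_l)\to\PP(R_n),\qquad l=n-k.
\end{equation}
It pulls $\mathcal O(1)$ back to the ample bundle $\mathcal O(1,1)$, so it is finite. The set $\Lambda_k(L)$ parametrizes the points other than $[1]$ in which the image of $\psi_k$ meets the line through $[1]$ and $[L]$.

\subsection{Cubic algebras}

We call $R$ \emph{cubic} if $\Gamma=\{0,2,3,4,\dots\}$. Then $R$ is generated by operators of orders $2$ and $3$ subject to a Weierstrass equation. It is the ring of functions regular away from the point at infinity $O$ on a plane cubic, which may be singular. The space $R_j$ is the space of sections of $\mathcal O(jO)$, and has dimension $j$ for $j\ge1$.

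Recall that the smooth points of the cubic form a group with zero $O$. Moreover, $j$ smooth points are the zeros of a section of $\mathcal O(jO)$ exactly when their sum is zero \cite[II.6]{Ha}. Fix a local coordinate $u$ at $O$ in which the group law is addition.

In this subsection $R$ is cubic and $2\le k\le n/2$. The image $H_k$ of $\psi_k$ is an irreducible hypersurface in $\PP(R_n)=\PP^{n-1}$. Let $\Phi_k$ be its reduced homogeneous equation.

\begin{lemma}\label{cubic}
The map $\psi_k$ has degree $\delta_k$ onto $H_k$, and the $H_k$ are distinct. Let $L\in R$ have order $n$, and write $u=\sum_{j\ge1}\beta_jw^j$ with $w=L^{-1/n}$. The polynomial $\Phi_k(L+\lambda)$ in $\lambda$ is either zero or of degree at most $N_k(n)$. If $\beta_1\cdots\beta_k\ne0$, it is nonzero and has degree exactly $N_k(n)$.
\end{lemma}

\begin{proof}
The section $1$ has divisor $nO$. A section close to it has $n$ zeros close to $O$, whose coordinates satisfy $u_1+\dots+u_n=0$. Sending the section to the elementary symmetric functions of the $u_i$ is an injective holomorphic map between manifolds of dimension $n-1$. It is therefore biholomorphic onto a neighbourhood of the origin. Its inverse gives a holomorphic map $\pi$ from small vectors $(u_i)$ with sum zero to $\PP(R_n)$. This map is locally biholomorphic wherever the $u_i$ are distinct.

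Write $u_S=\sum_{i\in S}u_i$. The factorizations of type $k$ of $\pi(u)$ correspond to the ways of selecting $k$ of its zeros with sum zero. Hence $\pi^{-1}(H_k)$ is the union of the hyperplanes $u_S=0$ with $|S|=k$. Within $\sum u_i=0$, two sets define the same hyperplane only if they are equal or complementary. None of these hyperplanes is a diagonal $u_i=u_j$.

It follows that the $H_k$ are distinct, and that the fibres of $\psi_k$ have $\delta_k$ points over a nonempty analytically open subset of $H_k$. So $\psi_k$ has degree $\delta_k$. The Segre variety $\PP^{k-1}\times\PP^{l-1}$ has degree $\binom{n-2}{k-1}$, whence
\begin{equation}\label{deg}
\deg\Phi_k=\frac1{\delta_k}\binom{n-2}{k-1}.
\end{equation}
Let $\varphi_k$ be a dehomogenization of $\Phi_k$ near $[1]$. Since $\Phi_k$ is reduced, $\varphi_k\circ\pi$ vanishes to first order at a general point of each hyperplane. Therefore
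\begin{equation}\label{prod}
(\varphi_k\circ\pi)^{\delta_k}=(\text{unit})\cdot\prod_{|S|=k}u_S.
\end{equation}

For small $\tau=w^n$, the zeros of $1-\tau L$ are $u_\zeta=\sum_j\beta_j\zeta^jw^j$ with $\zeta\in\mu_n$. So
\[
u_S=\sum_{j\ge1}\beta_jP_j(S)w^j.
\]
This series has order at least $\nu(S)$, with equality when $\beta_{\nu(S)}\ne0$. By \eqref{prod},
\[
\operatorname{ord}_{\tau=0}\Phi_k(1-\tau L)\ge\frac1{n\delta_k}\sum_{|S|=k}\nu(S),
\]
with equality when $\beta_1\cdots\beta_k\neq0$. Finally, $\Phi_k(L+\lambda)=\lambda^{\deg\Phi_k}\Phi_k(1+L/\lambda)$. Its degree in $\lambda$ is \eqref{deg} minus this order of vanishing.
\end{proof}

\begin{lemma}\label{generic}
Let $R$ be cubic and $n\ge4$. For all $L$ in a nonempty Zariski open subset of $R_n$, the following hold.
\begin{enumerate}
\item[i)] Each $\Phi_k(L+\lambda)$ has exactly $N_k(n)$ roots, all simple.
\item[ii)] For each $\lambda\in\Lambda(L)$, the closed loop has exactly one decomposition. In particular, the sets $\Lambda_k(L)$ are disjoint.
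\item[iii)] The points $[L+\lambda]$ avoid any proper closed subsets of the $H_k$ prescribed in advance.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $L=u^{-n}(1+\gamma_1u+\gamma_2u^2+\cdots)$. Since $\Gamma$ contains $2,\dots,n$, the coefficients $\gamma_1,\dots,\gamma_{n-2}$ are arbitrary. Inverting $w=L^{-1/n}$ gives $\beta_1=1$ and
\[
\beta_{j+1}=\gamma_j/n+(\text{a polynomial in }\gamma_1,\dots,\gamma_{j-1}).
\]
So $\beta_1\cdots\beta_{n-1}\ne0$ for general $L$, and Lemma \ref{cubic} gives the degrees.

Let $H=\bigcup H_k$. Choose a closed set $Z\subset H$ of dimension at most $n-3$ containing the singular locus of $H$, the prescribed subsets, and the points where a fibre of some $\psi_k$ has more than $\delta_k$ elements. The lines through $[1]$ form a $\PP^{n-2}$, so a general one misses $Z\setminus\{[1]\}$. Apply generic smoothness to the projection from $[1]$ of the smooth part of $H\setminus\{[1]\}$. It shows that a general line meets $H$ transversally away from $[1]$. All three assertions follow.
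\end{proof}

\subsection{All other algebras}

We need an elementary estimate.

\begin{lemma}\label{ineq}
For $k\le l=n-k$ we have
\begin{equation}\label{nu}
\sum_{|S|=k}\nu(S)\le\frac n{l+1}\binom nk.
\end{equation}
If $k\ge3$, then $\delta_kN_k(n)\ge\binom{n-4}{k-2}$.
\end{lemma}

\begin{proof}
A set $S$ with $P_1(S)=0$ is determined by any $k-1$ of its elements. So there are at most $\frac1k\binom n{k-1}=\frac1{l+1}\binom nk$ such sets. They have $\nu\le k$, and all other sets have $\nu=1$. This gives \eqref{nu}, and hence
\[
\delta_kN_k(n)\ge\binom{n-2}{k-1}\Big(1-\frac\theta k\Big),\qquad
\theta=\Big(1+\frac kl\Big)\Big(1+\frac{k-2}{l+1}\Big).
\]
Let $k\geq3$. Then $\theta<4$, and $\theta$ decreases as $l$ increases. For $l=5$ and $k=3,4,5$, the values of $\theta/k$ are $28/45$, $3/5$, $3/5$. So $\theta/k\le2/3$ unless $(k,l)$ is $(3,3)$, $(3,4)$ or $(4,4)$. On the other hand, since $n\ge6$,
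\[
\binom{n-4}{k-2}\Big/\binom{n-2}{k-1}=\frac{(k-1)(l-1)}{(n-2)(n-3)}\le\frac{n-2}{4(n-3)}\le\frac13 .
\]
This proves the claim outside the three exceptional cases. In those cases $\sum_{|S|=k}\nu(S)$ equals $24$, $35$, $80$. So $\delta_kN_k(n)$ equals $2$, $5$, $10$, while $\binom{n-4}{k-2}$ equals $2$, $3$, $6$.
\end{proof}

Suppose now that $L$ is not composite. Then $1\notin\Gamma$, so $\Lambda_1(L)$ is empty. By Section 3, every $\Lambda_k(L)$ is finite.

Consider first $k=2$, so that $n\ge4$. A two-element set has $\nu=2$ if it is antipodal and $\nu=1$ otherwise. Hence $N_2(n)=\lfloor(n-3)/2\rfloor$. If $\Lambda_2(L)$ is nonempty, $R$ contains an element $X$ of order two. We have $R\ne\CC[X]$, because $L$ is not composite. So $R=\CC[X]\oplus\CC[X]Y$, where $Y$ has the least odd order $h\ge3$. Write
\begin{equation}\label{pq}
L=p(X)+q(X)Y,\qquad q\ne0,\quad2\deg q+h\le n.
\end{equation}
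Up to a scalar, a factor of order two has the form $X-c$. It divides $L+\lambda$ exactly when $q(c)=0$ and $\lambda=-p(c)$. Therefore
\begin{equation}\label{two}
\#\Lambda_2(L)\le\lfloor(n-h)/2\rfloor\le N_2(n).
\end{equation}
The second inequality is strict unless $h=3$, that is, unless $R$ is cubic.

Next let $k\ge3$, and suppose that $R$ is not cubic. Then $\Gamma$ omits $1$ and at least one of $2,3$. By \eqref{dim}, the spaces $\PP(R_k)$ and $\PP(R_l)$ have dimensions $r\le k-2$ and $s\le l-2$. The preimage under $\psi_k$ of the line through $[1]$ and $[L]$ is finite, and is a linear section of the Segre variety $\PP^r\times\PP^s$. By B\'ezout's inequality \cite[Example 12.3.1]{Fu}, it has at most $\binom{r+s}r$ points.

Each gain in $\Lambda_k(L)$ accounts for at least $\delta_k$ of these points. Indeed, when $k=l$ the factors $A$ and $B$ cannot be proportional, since $L$ is not composite. With Lemma \ref{ineq} we obtain
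\begin{equation}\label{other}
\delta_k\,\#\Lambda_k(L)\le\binom{r+s}r\le\binom{n-4}{k-2}\le\delta_kN_k(n).
\end{equation}

\subsection{A cubic algebra with real rational coefficients}

On $I=(0,\infty)$ take the classical commuting pair
\begin{equation}\label{XY}
X=D^2-\frac2{t^2},\qquad Y=D^3-\frac3{t^2}D+\frac3{t^3}.
\end{equation}
We have $Xt^s=(s+1)(s-2)t^{s-2}$ and $Yt^s=(s+1)(s-1)(s-3)t^{s-3}$. It follows that $XY=YX$ and $Y^2=X^3$.

A first-order operator commuting with $X$ would be a constant multiple of some $D+b(t)$. But $[X,D+b]=2b'D+b''-4t^{-3}$ is never zero. Hence the centralizer $R_*$ of $X$ is cubic, and
\begin{equation}
R_*=\CC[X,Y]\cong\CC[z^2,z^3],\qquad X=z^2,\quad Y=z^3.
\end{equation}
We identify $R_*$ with the polynomials in $z$ that have no linear term. Real polynomials give real operators. Here one may take $u=1/z$: a polynomial with nonzero roots $z_i$ lies in $R_*$ exactly when $\sum1/z_i=0$.

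\section{Decomposition Theorems}

The first theorem identifies the systems for which feedback gives infinitely many decomposable closed loops.

\begin{theorem}\label{T1}
For a system $L$ of order $n\ge2$, the following are equivalent.
\begin{enumerate}
\item[i)] $\Lambda(L)$ is infinite.
\item[ii)] $L$ is composite.
\item[iii)] $\Lambda(L)=\CC$.
\end{enumerate}
\end{theorem}

\begin{proof}
That i) implies ii) is Eq.~\eqref{comp}. If $L=p(M)$, then factoring $p+\lambda$ decomposes $L+\lambda$, so ii) implies iii). Clearly iii) implies i).
\end{proof}

The second theorem gives the exact maximum for all remaining systems.

\begin{theorem}\label{T2}
Let $L$ be a non-composite system of order $n\ge2$.
\begin{enumerate}
\item[i)] $\#\Lambda_k(L)\le N_k(n)$ for $1\le k\le n/2$. Consequently $\#\Lambda(L)\le N(n)$.
\item[ii)] For every $n\ge2$, all these bounds are attained simultaneously by a non-composite system on $(0,\infty)$ whose coefficients are real rational functions.
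\item[iii)] If $n\ge5$ and $\#\Lambda(L)=N(n)$, then the centralizer of $L$ is cubic. Conversely, a general element of order $n$ in any cubic centralizer has exactly $N(n)$ gains.
\end{enumerate}
\end{theorem}

\begin{proof}
For i), the case $k=1$ is trivial and the case $k=2$ is \eqref{two}. For $k\ge3$, use \eqref{other} if $R$ is not cubic. If $R$ is cubic, use Lemma \ref{cubic}; the polynomial $\Phi_k(L+\lambda)$ is nonzero by Theorem \ref{T1}.

For ii), take $L=X$ or $L=Y$ from \eqref{XY} when $n=2$ or $3$. For $n\ge4$, apply Lemma \ref{generic} to $R_*$, in which the real polynomials are Zariski dense. The resulting system has finitely many gains, so it is not composite.

For iii), equality forces $\#\Lambda_2(L)=N_2(n)>0$, and then $h=3$ in \eqref{two}. The converse is Lemma \ref{generic}.
\end{proof}

From $\nu\ge1$ and \eqref{nu} we get
\begin{equation}
\Big(1-\frac8n\Big)2^{n-3}\le N(n)\le2^{n-3}-\frac{2^{n-1}-1}n .
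\end{equation}
The right-hand inequality is an equality exactly when $n$ is prime. The first values are
\[
\begin{array}{c|cccccccccc}
n&2&3&4&5&6&7&8&9&10&11\\ \hline
N(n)&0&0&0&1&2&7&15&35&75&163
\end{array}
\]
In particular, a system of order at most four is decomposable for one gain only if it is decomposable for all gains.

\begin{remark}
The decompositions in \cite{KY} are also considered with nonzero initial states. Requiring \eqref{dec} to hold for some nonzero initial state does not change $\Lambda(L)$. To see this, note that $A$ acts on the $n$-dimensional space $\ker(L+\lambda-1)$, with inverse $B$. Take an eigenvector $y_0$, and rescale the pair so that $Ay_0=By_0=y_0$. Give each stage the initial data of $y_0$; these are nonzero. In either order of connection, the output then has the same $n$ initial values as $y_0$, and satisfies $(L+\lambda)y=x$. The rescaling may be complex.
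\end{remark}

The third theorem concerns physical realizations. For a real system $L$, let $\Lambda^{\mathbb R}(L)$ be the set of real $\lambda$ for which \eqref{dec} holds with real $A$ and $B$.

\begin{theorem}\label{T3}
Let $L$ range over the real systems of order $n\ge2$.
\begin{enumerate}
\item[i)] If $L$ is composite, $\Lambda^{\mathbb R}(L)$ contains a half-line. Otherwise $\#\Lambda^{\mathbb R}(L)\le N(n)$.
\item[ii)] For $n\le7$, some non-composite $L$ has $\#\Lambda^{\mathbb R}(L)=N(n)$.
\item[iii)] For $n\ge8$, some non-composite $L$ has $\#\Lambda^{\mathbb R}(L)\ge7\cdot2^{n-7}$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Let $L=p(M)$, with $\deg p=e\ge2$ and $M$ of order $d$. By the proof of Lemma \ref{schur}, we can rescale $M$ so that its leading coefficient is real. The leading coefficient of $p$ is then real too. Add a constant to $M$ so that $p$ has no term of degree $e-1$.

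The conjugate $\bar M$ lies in $R$, and $p(M)=\bar p(\bar M)$. So $M^e-\bar M^e$ has order at most $(e-2)d$. But it is the product of $M-\bar M$ and an operator of order $(e-1)d$. Hence $M$ is real, and so is $p$. For all $\lambda$ in a half-line, $p+\lambda$ has a real root, which gives a real decomposition. The other assertion follows from Theorem \ref{T2}.

ii) For $n\le4$ use Theorem \ref{T2}. Orders five and six are covered by Example 2 below. Example 3 gives an open set of real monic polynomials of degree seven in $R_*$, each having seven different real decompositions of its closed loops. Choose $f$ in this set that is general in the sense of Lemma \ref{generic}, with $f(0)=0$. Its seven decompositions then belong to seven distinct real gains $\lambda_1,\dots,\lambda_7$.

iii) By Lemma \ref{generic} iii), we may assume that each $f+\lambda_i$ has simple nonzero roots. Let $S_i$ index the roots of one of its two real factors. Continue the roots to nearby $\lambda$, and put
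\[
s_{S}(\lambda)=\sum_{j\in S}\frac1{z_j(\lambda)}.
\]
The set $S_i$ is stable under conjugation, so $s_{S_i}$ is real for real $\lambda$.

Near $[f+\lambda_i]$, the numbers $u_j=1/z_j$, subject to $\sum u_j=0$, are local coordinates. The relevant $\Phi_k$ vanishes on $u_{S_i}=0$, and so is divisible by $u_{S_i}$. By Lemma \ref{generic} i), $s_{S_i}$ has a simple zero at $\lambda_i$. We can therefore choose disjoint compact intervals $J_i$ around the $\lambda_i$ such that the roots stay simple and nonzero on $J_i$, and $s_{S_i}$ has opposite signs at its two ends.

Now put
\begin{equation}
f_\epsilon(z)=f(z)\prod_{j=1}^{n-7}\Big(1-\frac{\epsilon z}j\Big).
\end{equation}
This lies in $R_*$, because $z^2$ divides $f$. Let $\epsilon>0$ be small and $\lambda\in J_i$. Then $f_\epsilon+\lambda$ has seven simple roots close to those of $f+\lambda$. Also, uniformly in $\lambda\in J_i$,
\[
\epsilon^7\big(f_\epsilon(z/\epsilon)+\lambda\big)\longrightarrow z^7\prod_{j=1}^{n-7}(1-z/j).
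\]
So its remaining $n-7$ roots are simple, real, and equal to $(j+o(1))/\epsilon$.

Let $T$ be any subset of these large roots. Then $S_i\cup T$ is stable under conjugation, and $s_{S_i\cup T}$ is uniformly close to the original $s_{S_i}$. It therefore has opposite signs at the ends of $J_i$. All these properties survive a small real perturbation. So we may replace $f_\epsilon$ by a real polynomial $g\in R_*$ of degree $n$ that is general in the sense of Lemma \ref{generic}.

For each of the $7\cdot2^{n-7}$ pairs $(i,T)$, the function $s_{S_i\cup T}$ has a zero $\lambda\in J_i$. There the roots in $S_i\cup T$ and the remaining roots split $g+\lambda$ into two real factors in $R_*$. These decompositions are all different: the $J_i$ are disjoint, and for $T\ne T'$ the sets $S_i\cup T$ and $S_i\cup T'$ are neither equal nor complementary. By Lemma \ref{generic} ii), their gains are different too. Finally, $g$ has finitely many gains, so it is not composite.
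\end{proof}

\section{Examples}

The first example is composite. The others lie in the algebra $R_*$ generated by \eqref{XY}.

\subsection{Example 1}
The first example of \cite{KY} is $L=A^3+A^2-A$ with $A=D+t/3$. For real $\lambda$, let $c$ be a real root of $c^3+c^2-c+\lambda=0$. Then
\begin{equation}
L+\lambda=(A-c)\big(A^2+(c+1)A+c^2+c-1\big).
\end{equation}
So every real gain gives a real decomposition.

\subsection{Example 2}
The polynomial $z^5-z^3+z^2$ gives the system
\begin{equation}
L=D^5-\Big(1+\frac5{t^2}\Big)D^3+\Big(1+\frac{15}{t^3}\Big)D^2+\Big(\frac3{t^2}-\frac{30}{t^4}\Big)D+\frac{30}{t^5}-\frac3{t^3}-\frac2{t^2}.
\end{equation}
It is not composite, since its order is prime and $1\notin\Gamma$. We have
\[
L-1=(X-1)(Y+1)=(Y+1)(X-1).
\]
As $N(5)=1$, no other gain works, even with complex subsystems. In particular, $L$ itself is indecomposable.

In order six, take $f=z^6+z^5-z^3+2z^2$. It is not a polynomial in $z^2$. Comparing the coefficients of $z^5$ and $z^4$ shows that it is not a quadratic in $z^3+\alpha z^2$ either. So it is not composite. Its $N(6)=2$ gains are real:
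\begin{equation}
f-3=(z^2-1)(z^4+z^3+z^2+3),\qquad f-6=(z^3+2)(z^3+z^2-3).
\end{equation}

\subsection{Example 3}
Take $f=z^7-3z^5+2z^3+z^2$. In \eqref{pq} we have $p=X$ and $q=(X-1)(X-2)$. So the gains of type two are $-1$ and $-2$.

For type three, write
\[
f+\lambda=(z^3+\alpha z^2+\beta)(z^4+\gamma z^3+\xi z^2+\eta).
\]
The coefficients of $z^6,\dots,z^3$ give, in turn,
\[
\gamma=-\alpha,\qquad\xi=\alpha^2-3,\qquad\beta=3\alpha-\alpha^3,\qquad\eta=2+\alpha\beta.
\]
The constant term gives $\lambda=\beta\eta$, and the coefficient of $z^2$ gives
\begin{equation}\label{quintic}
2\alpha^5-9\alpha^3+7\alpha+1=0.
\end{equation}
At $\alpha=-2,-1,-\frac12,0,\frac32,2$ the left side has signs $-,+,-,+,-,+$. So all five roots are real and simple. The corresponding gains are approximately $-0.19$, $-7.37$, $-0.90$, $8.20$ and $-0.49$.

For any monic polynomial of degree seven in $R_*$, the same elimination gives a quintic in $\alpha$ with leading coefficient $2$. Its coefficients, and those of $q$, depend polynomially on the coefficients of the given polynomial. Hence every real monic polynomial in $R_*$ near $f$ also has seven different real decompositions of its closed loops. This is the fact used in Theorem \ref{T3}.

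\section{Conclusions}

For smooth scalar systems with nowhere vanishing leading coefficient, we have determined how often constant complex feedback can produce a commutative decomposition. Composite systems decompose for every gain. Any other system of order $n$ decomposes for at most $N(n)\sim2^{n-3}$ gains. This bound is attained in every order, and for $n\ge5$ only by systems whose centralizer is the coordinate ring of a cubic curve.

The insensitivity to feedback seen in the third-order formulas is thus special to orders at most four. From order five onward, a suitably tuned gain can give a system a commutative cascade realization that it otherwise lacks. For real gains and real subsystems we have found the exact maximum up to order seven. In higher orders we have determined it only up to a factor of at most $16/7$, and its exact value remains open.

\begin{thebibliography}{99}
\bibitem{ABM} A. \'Alvarez, J. L. Bravo and P. Marde\v si\'c, \emph{Vanishing Abelian integrals on zero-dimensional cycles}, arXiv:1101.1777.
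\bibitem{BMNP} J. L. Bravo, P. Marde\v si\'c, D. Novikov and J. Pontigo-Herrera, \emph{Infinitesimal and tangential 16-th Hilbert problem on zero-cycles}, arXiv:2312.03081.
\bibitem{BC} J. L. Burchnall and T. W. Chaundy, \emph{Commutative ordinary differential operators}, Proc. London Math. Soc. (2) 21 (1923), 420--440.
\bibitem{CG} R. C. Carlson and K. R. Goodearl, \emph{Commutants of ordinary differential operators}, J. Differential Equations 35 (1980), 339--365.
\bibitem{Fu} W. Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem{GM} L. Gavrilov and H. Movasati, \emph{The infinitesimal 16th Hilbert problem in dimension zero}, arXiv:math/0507061.
\bibitem{Ha} R. Hartshorne, \emph{Algebraic Geometry}, Springer, 1977.
\bibitem{IK1} S. Ibrahim and M. E. Koksal, \emph{Realization of a fourth-order linear time-varying differential system with nonzero initial conditions by cascaded two second-order commutative pairs}, Circuits Systems Signal Process. 40 (2021).
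\bibitem{IK2} S. Ibrahim and M. E. Koksal, \emph{Decomposition of fourth-order linear time-varying systems into its third- and first-order commutative pairs}, Circuits Systems Signal Process. 42 (2023), 3320--3340.
\bibitem{K2} M. E. Koksal, \emph{Decomposition of a second-order linear time-varying differential system as the series connection of two first order commutative pairs}, Open Math. 14 (2016), doi:10.1515/math-2016-0059.
\bibitem{Kfb} M. E. Koksal, \emph{Commutativity of systems with their feedback conjugates}, Trans. Inst. Meas. Control 41 (2019), 696--700.
\bibitem{KY} M. E. Koksal and A. Yakar, \emph{Decomposition of third-order linear time-varying systems into its second and first-order commutative pairs}, arXiv:1709.05386.
\bibitem{Mar} E. Marshall, \emph{Commutativity of time-varying systems}, Electron. Lett. 13 (1977), 539--540.
\bibitem{PM} F. Pakovich and M. Muzychuk, \emph{Solution of the polynomial moment problem}, Proc. London Math. Soc. 99 (2009), 633--657; numbering as in arXiv:0710.4085.
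\bibitem{RZ} S. L. Rueda and M.-A. Zurro, \emph{Factoring third order ordinary differential operators over spectral curves}, arXiv:2102.04733.
\bibitem{Sch} I. Schur, \emph{\"Uber vertauschbare lineare Differentialausdr\"ucke}, Sitzungsber. Berliner Math. Ges. 4 (1905), 2--8.
\bibitem{St} Y. Stein, \emph{The total reducibility order of a polynomial in two variables}, Israel J. Math. 68 (1989), 109--122.
\end{thebibliography}

\end{document}
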